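\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\WDG}{\overline{\nabla}}
\newcommand{\sq}[1]{\lVert #1\rVert^2}
\newcommand{\xs}{x^\star}
\newcommand{\fs}{f^\star}
\newcommand{\topic}[1]{\par\medskip\noindent\textbf{#1}\ }

\title[Weak discrete gradient methods: completing the square]{A short proof of the convergence estimates\\ for weak discrete gradient methods:\\ An approach by completing the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the convergence estimates of Ushiyama, Sato and Matsuo for optimization methods built on weak discrete gradients (weak DGs).
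The idea is to complete the square in the inequality defining a weak DG, and to take the center of that square as the origin.
Seen from there, the methods for strongly convex functions just multiply points by scalars.
A lemma proved in two displayed formulas then yields both the accelerated and the non-accelerated linear rate, for all weak DG parameters and all step sizes allowed in the original theorems.
The two estimates for convex functions reduce to a classical argument, which we include.
We also correct the initial constants in three of the original statements.
\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the proof of the main result of Ushiyama, Sato and Matsuo~\cite{USM}, which consists of four convergence estimates valid for every weak discrete gradient.
The principal one, with by far the longest proof, is the accelerated linear rate \cite[Theorem~3.7]{USM}; it is Theorem~\ref{thm:asc} below.
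We begin with the picture behind our argument, and then turn to earlier proofs and to what is added here.

\subsection{Preliminaries and notation}

\subsubsection{The problem}
Let $f\colon\RR^d\to\RR$ be differentiable, with a minimizer $\xs$ and minimum value $\fs$.
The Euclidean inner product and norm are written $\langle\cdot,\cdot\rangle$ and $\lVert\cdot\rVert$, and $h>0$ is a step size.
We call $f$ $\mu$-strongly convex if $f-\frac{\mu}{2}\sq{\cdot}$ is convex, and $L$-smooth if $\nabla f$ is $L$-Lipschitz.

\subsubsection{Continuous systems and their common center}
For a $\mu$-strongly convex $f$ with $\mu>0$, the methods of~\cite{USM} discretize the gradient flow $\dot x=-\nabla f(x)$ and the accelerated gradient flow~\cite{WRJ}
\[
 \dot x=\sqrt{\mu}\,(v-x),\qquad \dot v=\sqrt{\mu}\,\bigl(x-v-\nabla f(x)/\mu\bigr).
\]
Strong convexity at $x$ bounds $f$ from below by a quadratic centered at $w=x-\nabla f(x)/\mu$.
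Both flows contain the gradient only through this point: the first is $\dot x=\mu(w-x)$, and the second has $\dot v=\sqrt{\mu}\,(w-v)$.
This suggests analyzing each discrete step in coordinates in which $w=0$.

\subsection{Prior works}

\topic{Weak discrete gradients.}
The notion was introduced in~\cite{USM} (see also the conference version~\cite{USMb}) to carry Lyapunov arguments for differential equations, such as those of~\cite{SBC,WRJ,LC}, over to discrete methods.
It has since been used to design an accelerated forward--backward method~\cite{U} and extended to Riemannian manifolds~\cite{ZS}.
Our theorem numbers and comments refer to the arXiv text~\cite{USM}.

\topic{Quadratic lower bounds.}
Writing a quadratic in terms of its center, and averaging two such quadratics, goes back to Nesterov's estimate sequences~\cite{N}.
The point $x-\nabla f(x)/\mu$ is central to geometric descent~\cite{BLS} and optimal quadratic averaging~\cite{DFR}; a composite version is in~\cite{CML}.
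The work closest in spirit to ours is that of Karimi and Vavasis~\cite{KV}.
For smooth $f$, they use this geometry to control the same Lyapunov function as ours along Nesterov's method.
The identity that ends Appendix~\ref{app:lemma} is the one behind their Lemma~1.

\topic{Short proofs for particular methods.}
Concise Lyapunov proofs for Nesterov's method can be found in~\cite{BG,dAST,L}, and a common analysis of several gradient methods for smooth $f$ in~\cite{ZMY}.
For proximal gradient methods, the standard short argument applies a three-point inequality at a convex combination of the iterate and $\xs$~\cite{BT,T,B}.
We borrow that argument for the two convex cases.
A computer-assisted search for simple proofs is developed in~\cite{BUGDT}.

\subsection{Contributions}

Our contribution is Lemma~\ref{lem:key} and its proof, together with the observation that both methods of~\cite{USM} for strongly convex functions are instances of it.
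Once the square is completed and the origin moved, no gradient and no cross term is left to estimate, and the two step size restrictions become one scalar inequality.
We are not aware of this argument in the literature, even for Nesterov's method, although its ingredients are the classical ones credited above.

The whole proof of Theorem~\ref{thm:asc} consists of formula~\eqref{eq:square} and Appendices~\ref{app:lemma} and~\ref{app:asc}.
No result of~\cite{USM}, or of any other reference, is used in the proofs.

\section{Weak discrete gradients and their centers}\label{sec:wdg}

\begin{definition}[Weak discrete gradient~\cite{USM}]
Let $\alpha\ge0$ and $\beta+\gamma\ge0$.
A \emph{weak DG of $f$ with parameters $(\alpha,\beta,\gamma)$} is a map $\WDG f\colon\RR^d\times\RR^d\to\RR^d$ such that $\WDG f(u,u)=\nabla f(u)$ and
\begin{equation}\label{eq:wdg}
 f(y)-f(u)\le\langle\WDG f(y,z),y-u\rangle+\alpha\sq{y-z}-\beta\sq{z-u}-\gamma\sq{y-u}
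\end{equation}
for all $u,y,z\in\RR^d$.
\end{definition}

One of $\beta$ and $\gamma$ may be negative.
Taking $u=y\ne z$ shows that $\alpha\ge\beta$.

For the rest of this section let $\beta+\gamma>0$, and put
\[
 \sigma=\beta+\gamma,\qquad \kappa=\frac{\alpha+\gamma}{\beta+\gamma},\qquad
 E(x,v)=f(x)-\fs+\sigma\sq{v-\xs}.
\]
We define the \emph{center} of the weak DG at $(y,z)$ by
\begin{equation}\label{eq:center}
 w=w(y,z)=\frac{\beta z+\gamma y-\frac12\WDG f(y,z)}{\sigma}.
\end{equation}
As a function of $u$, the right-hand side of~\eqref{eq:wdg} is $-\sigma\sq{u-w}$ plus a constant.
Its value at $u=y$ is $(\alpha-\beta)\sq{y-z}$, and $\alpha-\beta=\sigma(\kappa-1)$.
Hence \eqref{eq:wdg} is the same as
\begin{equation}\label{eq:square}
 \frac{f(y)-f(u)}{\sigma}\le(\kappa-1)\sq{y-z}+\sq{y-w}-\sq{u-w}.
\end{equation}

The next lemma says that moving towards the center reduces $E$.
It is proved in Appendix~\ref{app:lemma}.

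\begin{lemma}\label{lem:key}
Let $\theta\in[0,1]$ and $\lambda\in\RR$ satisfy
\begin{equation}\label{eq:cond}
 \theta^2+\kappa\lambda^2\le2\lambda .
\end{equation}
Suppose that $x,v,z,x^+,v^+\in\RR^d$ and $w=w(x^+,z)$ are related by
\begin{equation}\label{eq:step}
 z=\frac{x+\theta v}{1+\theta},\qquad x^+-w=(1-\lambda)(z-w),\qquad v^+-w=(1-\theta)(v-w).
\end{equation}
Then $E(x^+,v^+)\le(1-\theta)E(x,v)$.
\end{lemma}

\begin{remark}
If $f$ is $L$-smooth and $\mu$-strongly convex, then $\WDG f(y,z)=\nabla f(z)$ is a weak DG with parameters $(L/2,\mu/2,0)$.
In this case $\kappa=L/\mu$ and $w=z-\nabla f(z)/\mu$.
With $\lambda=\theta^2=\mu/L$, the relations~\eqref{eq:step} are one step of Nesterov's method.
\end{remark}

\section{Convergence rates of the abstract methods}\label{sec:rates}

We now state the four estimates, which are Theorems~3.2, 3.5, 3.6 and~3.7 of~\cite{USM}, in that order.
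The strongly convex cases are proved in Appendix~\ref{app:sc}, and the convex cases in Appendix~\ref{app:c}.
Throughout, $\WDG f$ is a weak DG of $f$ with parameters $(\alpha,\beta,\gamma)$.
The schemes may be implicit, and the estimates apply to any sequence that solves them, starting from arbitrary $x^{(0)}=x_0$ and $v^{(0)}=v_0$.

\begin{remark}\label{rem:const}
The schemes, step size ranges and rates below are those of~\cite{USM}.
The constants are the initial values of the Lyapunov functions in \cite[Appendix~D]{USM}, so they are what the original proofs establish.
Three of the statements there are printed with other constants:
\begin{itemize}
\item Theorem~3.5 has $\sq{x_0-\xs}$ in place of $E(x_0,x_0)$;
\item Theorem~3.6 has $x_0$ in place of $v_0$;
\item Theorem~3.7 has $\beta\sq{v_0-\xs}$ in place of $(\beta+\gamma)\sq{v_0-\xs}$.
\end{itemize}
The second printed form follows from ours if $v_0=x_0$, and the third if $\gamma\le0$.
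In general all three are false; see Appendix~\ref{app:ex}.
\end{remark}

\subsection{For the method derived from the gradient flow}

The scheme is
\begin{equation}\label{eq:g}
 x^{(k+1)}-x^{(k)}=-h\,\WDG f\bigl(x^{(k+1)},x^{(k)}\bigr).
\end{equation}

\begin{theorem}[Convex case]\label{thm:gc}
Assume that $f$ is convex, $\beta,\gamma\ge0$ and $2\alpha h\le1$.
Every solution of~\eqref{eq:g} obeys
\[
 f\bigl(x^{(k)}\bigr)-\fs\le\frac{\sq{x_0-\xs}}{2kh}\qquad(k\ge1).
\]
\end{theorem}

\begin{theorem}[Strongly convex case]\label{thm:gsc}
Assume that $\beta+\gamma>0$ and $(\alpha+\beta)h\le1$.
Every solution of~\eqref{eq:g} obeys, for $k\ge0$,
\[
 f\bigl(x^{(k)}\bigr)-\fs\le\Bigl(1-\frac{2(\beta+\gamma)h}{1+2\gamma h}\Bigr)^{k}
 \Bigl(f(x_0)-\fs+(\beta+\gamma)\sq{x_0-\xs}\Bigr).
\]
If $(\alpha+\beta)h=1$, the factor per step is $1-2(\beta+\gamma)/(\alpha+\beta+2\gamma)$.
\end{theorem}

\subsection{For the methods derived from the accelerated gradient flows}

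We have cleared the denominators $h$, $A_k$ and $A_{k+1}$ in the schemes of~\cite{USM}.
This also gives a meaning to the first step of~\eqref{eq:ac}, where $A_0=0$.

\begin{theorem}[Convex case]\label{thm:ac}
Assume that $f$ is convex, $\beta,\gamma\ge0$ and $2\alpha h^2\le1$.
Put $A_k=(kh)^2$ and $a_k=A_{k+1}-A_k$.
Every solution of
\begin{equation}\label{eq:ac}
\left\{
\begin{aligned}
 A_k\bigl(x^{(k+1)}-x^{(k)}\bigr)&=a_k\bigl(v^{(k+1)}-x^{(k+1)}\bigr),\\
 v^{(k+1)}-v^{(k)}&=-\frac{a_k}{4}\,\WDG f\bigl(x^{(k+1)},z^{(k)}\bigr),\\
 A_{k+1}\bigl(z^{(k)}-x^{(k)}\bigr)&=a_k\bigl(v^{(k)}-x^{(k)}\bigr)
\end{aligned}
\right.
\end{equation}
obeys
\[
 f\bigl(x^{(k)}\bigr)-\fs\le\frac{2\sq{v_0-\xs}}{A_k}\qquad(k\ge1).
\]
\end{theorem}

\begin{theorem}[Strongly convex case]\label{thm:asc}
Assume that $\beta+\gamma>0$ and
\begin{equation}\label{eq:h}
 \sqrt2\,\bigl(\sqrt{\alpha+\gamma}-\sqrt{\beta+\gamma}\bigr)\,h\le1 .
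\end{equation}
Put $t=\sqrt{2(\beta+\gamma)}\,h$.
Every solution of
\begin{equation}\label{eq:asc}
\left\{
\begin{aligned}
 x^{(k+1)}-x^{(k)}&=t\bigl(v^{(k+1)}-x^{(k+1)}\bigr),\\
 v^{(k+1)}-v^{(k)}&=t\Bigl(\frac{\beta z^{(k)}+\gamma x^{(k+1)}}{\beta+\gamma}-v^{(k+1)}
   -\frac{\WDG f(x^{(k+1)},z^{(k)})}{2(\beta+\gamma)}\Bigr),\\
 z^{(k)}-x^{(k)}&=t\bigl(x^{(k)}+v^{(k)}-2z^{(k)}\bigr)
\end{aligned}
\right.
\end{equation}
obeys, for $k\ge0$,
\[
 f\bigl(x^{(k)}\bigr)-\fs\le(1+t)^{-k}\Bigl(f(x_0)-\fs+(\beta+\gamma)\sq{v_0-\xs}\Bigr).
\]
If equality holds in~\eqref{eq:h}, the factor per step is $1-\sqrt{(\beta+\gamma)/(\alpha+\gamma)}$.
\end{theorem}

\section{Discussions}

\topic{Comparison with the original proof.}
For Theorem~\ref{thm:asc} we use the same Lyapunov function as~\cite{USM}, and the same two instances of~\eqref{eq:wdg}.
The saving lies in showing that they suffice.
The original proof follows the continuous-time calculation and is left with an error term in six different squared norms.
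Its sign is found by substituting the scheme again and applying a generalized parallelogram identity twice.
With the origin at the center, $x^+$ is a multiple of $z$ and $v^+$ is a multiple of $v$, so this stage disappears.
Theorem~\ref{thm:gsc}, which in~\cite{USM} has a separate proof with an auxiliary recursion for $\sq{x^{(k)}-\xs}$, is the case $v=x$ of the same lemma.

\topic{Comparison with proofs for particular methods.}
The three-point proof for strongly convex composite problems \cite[Chapter~10]{B} derives a proximal gradient inequality, combines it with strong convexity of $f$ along the segment $[x,\xs]$, and then rearranges the resulting quadratics.
Here the first two steps are unnecessary, since \eqref{eq:square} is the hypothesis itself.
The geometric proofs~\cite{BLS,DFR,KV} maintain an enclosing ball or a lower model from step to step.
We maintain neither, and the only estimate we make between vectors is the convexity of $\sq{\cdot}$, used once.

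\topic{The source of the square root.}
Condition~\eqref{eq:cond} describes the ellipse $\theta^2+\kappa(\lambda-1/\kappa)^2\le1/\kappa$.
As $h$ grows, the method~\eqref{eq:g} moves along the line $\lambda=\theta$, which leaves the ellipse at $\theta=2/(\kappa+1)$.
The method~\eqref{eq:asc} moves along the parabola $\lambda=\theta^2$, which leaves it at $\theta=1/\sqrt\kappa$.
This is the largest value of $\theta$ on the whole ellipse.

\topic{Scope of the argument.}
Since $E$ does not depend on $h$, the strongly convex proofs allow a different admissible step size at each step, and the factors multiply.
Differentiability and the condition $\WDG f(u,u)=\nabla f(u)$ are never used.
We have not revisited the examples of weak DGs in~\cite{USM}, nor its Polyak--{\L}ojasiewicz variant, which rests on a different definition.

\section{Conclusions and perspectives}

When $\beta+\gamma>0$, a weak DG has a center, and both linear rates of~\cite{USM} follow from one short calculation in coordinates based there.
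It would be interesting to know whether these coordinates also shorten the analysis of faster schemes with time-dependent coefficients, such as that of~\cite{U}.

\appendix

\section{Proofs for the strongly convex cases}\label{app:sc}

In the proofs of the theorems, here and in Appendix~\ref{app:c}, we fix $k$ and write $x,v,z,x^+,v^+$ for $x^{(k)},v^{(k)},z^{(k)},x^{(k+1)},v^{(k+1)}$.

\subsection{Proof of Lemma~\ref{lem:key}}\label{app:lemma}

Formulas \eqref{eq:square} and \eqref{eq:step} and the conclusion do not depend on the choice of origin, so we place it at $w$.
Then $x^+=(1-\lambda)z$ and $v^+=(1-\theta)v$.
By~\eqref{eq:cond} and the convexity of $\sq{\cdot}$,
\begin{align*}
 (\kappa-1)\sq{x^+-z}+\sq{x^+}&=(1-2\lambda+\kappa\lambda^2)\sq{z}\\
 &\le(1-\theta^2)\sq{z}\le(1-\theta)\bigl(\sq{x}+\theta\sq{v}\bigr).
\end{align*}
Insert this in~\eqref{eq:square} with $y=x^+$, and average the cases $u=x$ and $u=\xs$ with weights $1-\theta$ and $\theta$.
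The terms in $\sq{x}$ cancel, leaving
\begin{align*}
 \frac{f(x^+)-(1-\theta)f(x)-\theta\fs}{\sigma}&\le\theta(1-\theta)\sq{v}-\theta\sq{\xs}\\
 &=(1-\theta)\sq{v-\xs}-\sq{(1-\theta)v-\xs}.
\end{align*}
Since $(1-\theta)v=v^+$, this is the assertion. \qed

\subsection{Proof of Theorem~\ref{thm:asc}}\label{app:asc}

Let $\theta=t/(1+t)$ and $w=w(x^+,z)$.
By~\eqref{eq:center}, the second line of~\eqref{eq:asc} is $v^+-v=t(w-v^+)$.
Thus the three lines say
\[
 x^+=(1-\theta)x+\theta v^+,\qquad v^+-w=(1-\theta)(v-w),\qquad z=\frac{x+\theta v}{1+\theta},
\]
and together they give
\[
 x^+-w=(1-\theta)\bigl((x-w)+\theta(v-w)\bigr)=(1-\theta^2)(z-w).
\]
So \eqref{eq:step} holds with $\lambda=\theta^2$.
Condition~\eqref{eq:cond} becomes $\theta\sqrt\kappa\le1$, or $t(\sqrt\kappa-1)\le1$, which is~\eqref{eq:h}.
By Lemma~\ref{lem:key}, each step multiplies $E$ by at most $1-\theta=(1+t)^{-1}$, and the estimate follows from $f(x)-\fs\le E(x,v)$.
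Equality in~\eqref{eq:h} means $\theta=1/\sqrt\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:gsc}}

Since $\beta\le\alpha$, we have $2\beta h\le1$, that is, $1+2\gamma h\ge2\sigma h$.
Hence $\theta=2\sigma h/(1+2\gamma h)$ lies in $(0,1]$.
For $w=w(x^+,x)$, formula~\eqref{eq:center} reads $\WDG f(x^+,x)=2\beta(x-w)+2\gamma(x^+-w)$, and \eqref{eq:g} becomes
\[
 x^+-w=\frac{1-2\beta h}{1+2\gamma h}\,(x-w)=(1-\theta)(x-w).
\]
So \eqref{eq:step} holds with $v=z=x$, $v^+=x^+$ and $\lambda=\theta$.
Condition~\eqref{eq:cond} becomes $(\kappa+1)\theta\le2$, which is $(\alpha+\beta)h\le1$.
Lemma~\ref{lem:key} gives $E(x^+,x^+)\le(1-\theta)E(x,x)$, and the estimate follows.
If $(\alpha+\beta)h=1$, then $\theta=2/(\kappa+1)=2\sigma/(\alpha+\beta+2\gamma)$. \qed

\section{Proofs for the convex cases}\label{app:c}

The arguments in this appendix are the classical ones~\cite{BT,T}; we only check that they apply to weak DGs.
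Let $\beta,\gamma\ge0$, and suppose that $y=z-s\WDG f(y,z)$ with $s>0$ and $2\alpha s\le1$.
Dropping the last two terms of~\eqref{eq:wdg}, we get for every $u$
\begin{equation}\label{eq:three}
 f(y)-f(u)\le\frac{2\langle z-y,y-u\rangle+\sq{z-y}}{2s}=\frac{\sq{z-u}-\sq{y-u}}{2s}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:gc}}

Use~\eqref{eq:three} with $y=x^+$, $z=x$ and $s=h$.
The choice $u=x$ shows that $f(x^{(k)})$ is nonincreasing.
The choice $u=\xs$, summed over the first $k$ steps, then gives
\[
 k\bigl(f(x^{(k)})-\fs\bigr)\le\sum_{j=1}^k\bigl(f(x^{(j)})-\fs\bigr)\le\frac{\sq{x_0-\xs}}{2h},
\]
as required. \qed

\subsection{Proof of Theorem~\ref{thm:ac}}

Let $\theta=a_k/A_{k+1}\in(0,1]$.
By~\eqref{eq:ac}, $x^+=(1-\theta)x+\theta v^+$ and $z=(1-\theta)x+\theta v$.
Therefore
\[
 x^+-z=\theta(v^+-v)=-s\WDG f(x^+,z),\qquad
 s=\frac{\theta^2A_{k+1}}{4}=\Bigl(\frac{2k+1}{2k+2}\Bigr)^2h^2\le h^2 .
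\]
Thus \eqref{eq:three} applies with $y=x^+$.
Take $u=(1-\theta)x+\theta\xs$, so that $z-u=\theta(v-\xs)$ and $x^+-u=\theta(v^+-\xs)$.
Convexity gives $A_{k+1}(f(u)-\fs)\le A_k(f(x)-\fs)$.
Adding this to $A_{k+1}$ times~\eqref{eq:three}, we obtain
\[
 A_{k+1}\bigl(f(x^+)-\fs\bigr)+2\sq{v^+-\xs}\le A_k\bigl(f(x)-\fs\bigr)+2\sq{v-\xs}.
\]
The estimate follows by induction, because $A_0=0$. \qed

\section{Counterexamples for Remark~\ref{rem:const}}\label{app:ex}

Let $d=1$, $f(x)=2x^2$ and $\WDG f(y,z)=4y$, so that $\xs=0$ and $\fs=0$.
Since $f(y)-f(u)=4y(y-u)-2(y-u)^2$, this is a weak DG with parameters $(1,0,2)$.
Every $h\le1/2$ is admissible in all four theorems.
\begin{enumerate}
\item For $h=1/8$ and $x_0=1$, the scheme~\eqref{eq:g} gives $x^{(1)}=2/3$ and $f(x^{(1)})=8/9$.
The bound printed in \cite[Theorem~3.5]{USM} is $2/3$.
\item For $h=1/2$, $x_0=0$ and $v_0=1$, the scheme~\eqref{eq:ac} gives $x^{(1)}=v^{(1)}=4/5$, so $f(x^{(1)})>0$.
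The bound printed in \cite[Theorem~3.6]{USM} is $0$.
\item For $h=1/2$ and $x_0=v_0=1$, the scheme~\eqref{eq:asc} has $t=1$ and gives $v^{(1)}=1/2$, $x^{(1)}=3/4$ and $f(x^{(1)})=9/8$.
The bound printed in \cite[Theorem~3.7]{USM} is $1$.
\end{enumerate}

\end{document}
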